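\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{prop}[subsection]{Proposition}
\newtheorem{cor}[subsection]{Corollary}
\newtheorem{conj}[subsection]{Conjecture}
\theoremstyle{definition}
\newtheorem{note}[subsection]{Note}
\newcommand{\E}{\mathcal E}
\newcommand{\DD}{\mathcal D}
\newcommand{\W}{\mathcal W}
\newcommand{\tri}{\triangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\card}{card}

\begin{document}
\title[Second-order quantization bounds]{Nearly matching second-order quantization bounds for uniform distributions on equilateral triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $V_n$ be the $n$th quadratic quantization error of the uniform distribution on an equilateral triangle of side one. We prove that $n^{3/2}(V_n-\frac{5}{72n})$ lies between $0.007128$ and $0.007298$ for all sufficiently large $n$. Thus the second-order coefficient in the upper bound of Dettmann and Roychowdhury for triangular numbers is valid for arbitrary $n$, and is within $2.4\%$ of the best possible. The lower bound extends to every convex polygon. We deduce that, for large $n$, optimal sets of $n$-means are on average closely aligned with the sides of the triangle, and that the triangle has a smaller quantization error than the square of the same area.
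\end{abstract}
\maketitle

\section{Introduction}

Quantization replaces a probability distribution by finitely many representative points. It arises in source coding, clustering and numerical integration; see \cite{GN} for a survey, \cite{GL} for the mathematical theory, and the introduction of \cite{AI} for a recent account.

Let $\Omega$ be a compact convex polygon with area $A$ and perimeter $|\partial\Omega|$. The $n$th \emph{quantization error} of the uniform distribution on $\Omega$ is
\[
V_n(\Omega)=\min\Big\{\frac1A\int_\Omega \dist(x,\alpha)^2\,dx:\ \alpha\subset\mathbb R^2,\ 1\le\card\alpha\le n\Big\}.
\]
A minimizer is an \emph{optimal set of $n$-means}. It has exactly $n$ points and lies in $\Omega$ (see \cite{GL}). We write $\tri$ for the triangle with vertices $(0,0)$, $(1,0)$, $(\frac12,\frac{\sqrt3}2)$, and $V_n=V_n(\tri)$.

The leading term of the error is classical: $V_n(\Omega)\sim 5\sqrt3A/(54n)$. If $\Omega$ has at most six sides, L.~Fejes T\'oth's theorem on sums of moments gives $V_n(\Omega)\ge5\sqrt3A/(54n)$ for every $n$ (see \cite{FT,G1,GL}). In particular $V_n\ge5/(72n)$. Stability versions of this theorem show that most Voronoi regions of a large optimal set are nearly regular hexagons \cite{F,G2}, but do not determine the orientation of the hexagons.

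Dettmann and Roychowdhury \cite[Theorem 6.3]{DR} estimated the next term from above by placing a piece of the triangular lattice in $\tri$. For $n=N(N+1)/2$ they obtained
\[
V_n\le \frac5{36N^2}-\frac{14\sqrt{21}-45}{162N^3}+O(N^{-4})=\frac5{72n}+\frac{\kappa}{n^{3/2}}+O(n^{-2}),
\]
where
\[
\kappa=\frac{5\sqrt2}{48}-\frac{7\sqrt{42}}{324}=0.0072979\ldots.
\]
For other $n$ they passed to the preceding triangular number, which can raise the coefficient to $\kappa+5\sqrt2/72\approx0.106$. We know of no published lower bound for $V_n$ with an explicit positive coefficient of $n^{-3/2}$.

In this paper we determine the second term to within $2.4\%$. Theorem~\ref{th:main} states that, as $n\to\infty$ through all integers,
\[
\frac5{72n}+\frac{0.007128}{n^{3/2}}\le V_n\le\frac5{72n}+\frac{\kappa}{n^{3/2}}+O\Big(\frac{\log n}{n^2}\Big).
\]
The lower bound, which holds for all sufficiently large $n$, is the main part of the work. It assumes nothing about the structure of optimal sets, and Theorem~\ref{th:polygon} gives it for every convex polygon. The two coefficients do not coincide, and we do not prove that $\kappa$ is exact. They are, however, close enough to have geometric consequences. By Theorem~\ref{th:align}, the sides of $\tri$ impose their orientation on the bulk of a large optimal set: the mean of $\cos6\theta$ over nearest-neighbour directions $\theta$ exceeds $0.928$. By Corollary~\ref{cor:square}, for large $n$ the triangle is quantized more efficiently than the square of equal area, although its perimeter is longer. This gives a precise form to the observation in \cite{DR} that the triangle benefits from fitting the lattice.

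We distribute the error among the vertices of the Voronoi diagram, using signed right triangles and Euler's formula. Such decompositions go back to \cite{FT,R}. The resulting function of a Delaunay triangle is, up to an area term and a constant, the Voronoi functional of \cite{EGMN}. Signed decompositions corrected by terms with zero sum are used for Coulomb energies on tori in \cite{MS}. The new ingredient here is a correction which depends on the direction of each Delaunay edge through its fifth angular harmonic. A row of points along the boundary can lower its own error by contracting, and the correction charges most of this gain to the triangles in the interior. Its role is analogous to that of the entropies used to bound the energy of folds in \cite{JK}. The only numerical work in the proofs is the evaluation of elementary functions at a few specified points.

\section{Some basic results relating the error to Voronoi vertices}

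We identify $\mathbb R^2$ with $\mathbb C$, write $\hat e=e/|e|$, and fix the constants
\[
\mu=\frac{5\sqrt3}{72},\qquad \sigma_0=\frac{\mu}2-\frac{7\sqrt7}{324}=0.00297936\ldots,\qquad \sigma=0.00291,\qquad \gamma=\frac5{3456}.
\]
Then $\mu/2=0.06014065\ldots$ and $\kappa=\sqrt6\,\sigma_0$. For $L>0$, the \emph{excess} of a nonempty finite set $\alpha\subset L\Omega$ is
\[
\E(\alpha)=\int_{L\Omega}\Big(\dist(x,\alpha)^2-\frac5{18}\Big)dx+\mu\card\alpha .
\]

\begin{note}\label{note:scale}
As a function of $L$, the expression $\frac5{18L^2}-\frac{\mu n}{AL^4}$ has maximum $\frac{5\sqrt3A}{54n}$, attained at $AL^2=\sqrt3n/2$. Hence, if $\card\alpha=n$,
\[
V_n(\Omega)\le\frac{5\sqrt3A}{54n}+\frac{\E(\alpha)}{AL^4},
\]
with equality when $AL^2=\sqrt3n/2$ and $\alpha/L$ is an optimal set of $n$-means.
\end{note}

Call $\alpha$ \emph{generic} if it lies in the interior of $L\Omega$, no point of $L\Omega$ has four nearest points in $\alpha$, no boundary point has three, and no corner has two. An arbitrarily small perturbation makes any set generic. The Voronoi regions of a generic set, intersected with $L\Omega$, are convex polygons, which we call \emph{cells}. Their sides are \emph{inner edges}, which have weight $w=1$, and \emph{wall edges}, which lie on the boundary and have weight $w=\frac12$. Three cells meet at an \emph{inner vertex}, and two meet at a \emph{wall vertex}. The corners of $L\Omega$ are not counted as vertices.

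An \emph{end} is a pair $(E,v)$, where $E$ is an edge and $v$ is one of its endpoints. Let $p\in\alpha$ generate a cell with side $E$, and put $R=|p-v|=\dist(v,\alpha)$. Take polar coordinates at $p$, with the angle $\vartheta$ measured from the perpendicular to the line of $E$ and increasing along $E$ towards $v$. Then $E$ is given by
\[
\rho(\vartheta)=\frac{R\cos\beta}{\cos\vartheta},\qquad-\beta'\le\vartheta\le\beta .
\]
This defines the signed angle $\beta\in(-\frac\pi2,\frac\pi2)$ of the end, independently of the choice of $p$. The other end of $E$ has angle $\beta'$, and $\beta+\beta'>0$. With $(a,c)=(R\cos\beta,R\sin\beta)$, put
\begin{align}
\Gamma(R,\beta)&=\int_0^\beta\Big(\frac{\rho^4}2-\frac{5\rho^2}{18}\Big)d\vartheta=\frac{a^3c}2+\frac{ac^3}6-\frac{5ac}{18}\label{eq:Gamma}\\
&=R^4\Big(\frac{\sin2\beta}6+\frac{\sin4\beta}{24}\Big)-\frac5{36}R^2\sin2\beta .\notag
\end{align}
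For a vertex $v$ define $F(v)=\frac\mu2+\sum w\,\Gamma(R,\beta)$, where the sum is over the three ends at $v$.

\begin{lemma}\label{lem:decomp}
At every vertex, $\sum w\beta=\pi/2$. Moreover, $\E(\alpha)-\sum_vF(v)$ equals $\mu$ plus the sum of $\frac12\Gamma$ over the ends at the corners.
\end{lemma}

\begin{proof}
The angle at $v$ between $E$ and the segment $vp$ is $\frac\pi2-\beta$. These angles add up to $2\pi$ at an inner vertex and to $\pi$ at a wall vertex, which gives the first statement. The integral of $|x-p|^2-\frac5{18}$ over the triangle with apex $p$ and base $E$ is half the sum of $\Gamma$ over the two ends of $E$. Vertices have degree three and corners degree two, so Euler's formula gives $2\card\alpha-2$ vertices. The second statement follows.
\end{proof}

For an end $(E,v)$ of an inner edge, let $e$ be the difference of the two generators, with its sign chosen so that $E$ leaves $v$ in the direction $-i\hat e$. The two ends of $E$ have opposite vectors $e$. At an inner vertex $v$, the three vectors are the counterclockwise sides of a Delaunay triangle $T$ with circumcentre $v$ and circumradius $R$, and the angle of $T$ opposite to $e$ is $\frac\pi2-\beta$. If $e=q-p$, then $q-v=R\hat e\exp(-i\beta)$ and $p-v=-R\hat e\exp(i\beta)$. Summing $(q-v)^5-(p-v)^5$ around $T$, we get
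\begin{equation}\label{eq:five}
\sum\hat e^5\cos5\beta=0\quad\text{at every inner vertex.}
\end{equation}

\begin{lemma}\label{lem:formulas}
$(i)$ At an inner vertex, let $sR$ be the distance from the circumcentre of $T$ to its orthocentre. Then
\begin{equation}\label{eq:FT}
F(v)=F(T):=\frac\mu2+|T|\Big(\frac{R^2(5-s^2)}{12}-\frac5{18}\Big).
\end{equation}

$(ii)$ At a wall vertex, choose coordinates so that the wall is the real axis and $L\Omega$ lies above it. Let $p$ and $q$ generate the left and right cells, let $y$ be their mean height, and write $q-p=\ell(1+ik)$. Then $\ell>0$, $e=p-q$, and
\begin{align}
F(v)&=\frac\mu2+\ell y\Big(\frac{(1-k^2)y^2}3+\frac{(1+3k^2)\ell^2}{12}-\frac5{18}\Big)\label{eq:Fw1}\\
&=\frac\mu2+\ell y\Big(\frac{2y^2}3+\frac{(1+2k^2)\ell^2}6-\frac{R^2}3-\frac5{18}\Big).\label{eq:Fw2}
\end{align}
\end{lemma}

\begin{proof}
Let $A_j$ be the angles of $T$. Part $(i)$ follows from the standard identities
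\[
\sum\sin2A_j=4\prod\sin A_j=\frac{2|T|}{R^2},\qquad \sum\sin4A_j=-4\prod\sin2A_j,\qquad s^2=1-8\prod\cos A_j .
\]
In $(ii)$, the pair $(a,c)$ is $\sqrt{1+k^2}\,(\frac\ell2,y)$ for the inner end, and $(y\mp\frac{k\ell}2,\frac\ell2\pm ky)$ for the two wall ends. Substitution in \eqref{eq:Gamma} gives \eqref{eq:Fw1}, and $R^2=(1+k^2)(y^2+\ell^2/4)$ gives \eqref{eq:Fw2}.
\end{proof}

We use \eqref{eq:FT} to define $F(T)$ for every triangle. If $T$ is acute, then $F(T)-\frac\mu2$ is the integral over $T$ of the squared distance to the nearest vertex of $T$, minus $\frac5{18}|T|$.

A vertex is \emph{small} if $R\le\frac23$, and \emph{large} otherwise. An edge is \emph{remote} if $\rho>\frac23$ on the whole edge, and \emph{near} otherwise. We use the same words for its ends. All edges at a small vertex are near. Put
\[
K=243\,\Gamma(R,\beta)+6\beta,\qquad h(\beta)=6\beta-7\sin2\beta+2\sin4\beta,
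\]
so that $K=h(\beta)$ when $R=\frac23$.

\begin{lemma}\label{lem:trunc}
$(i)$ For a near end at a large vertex there is $\beta_1\in[0,\beta)$ with $\frac23\cos\beta_1=R\cos\beta$, and $K\ge h(\beta_1)$.

$(ii)$ The values $K,K'$ at the two ends of a remote edge satisfy $K+K'\ge0$.
\end{lemma}

\begin{proof}
For $\rho\ge\frac23$ we have $243(\frac12\rho^4-\frac5{18}\rho^2)+6\ge0$. Integration over $[-\beta',\beta]$ proves $(ii)$. In $(i)$ we have $R\cos\beta\le\frac23$, which defines $\beta_1\ge0$. The interval $[-\beta',\beta]$ meets $[-\beta_1,\beta_1]$, while $|\beta|>\beta_1$. Hence $\beta>\beta_1$, and we integrate over $[\beta_1,\beta]$.
\end{proof}

The correction mentioned in the introduction is the odd function
\[
\omega(e)=|e|\,(4-3|e|^2)\,\hat e^5 .
\]
On a near inner edge we can write $|e|=\frac43\cos\beta_1$, and then
\begin{equation}\label{eq:omega}
\omega(e)=-\tfrac{16}9\,\hat e^5\cos3\beta_1,\qquad 243\gamma\,\omega(e)=-\tfrac58\,\hat e^5\cos3\beta_1 .
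\end{equation}

\section{Small inner vertices}

\begin{lemma}\label{lem:triangle}
Let $T$ be a triangle with circumradius $R\le\frac23$ and consecutive side vectors $e_1,e_2,e_3$. Then
\[
F(T)\ge\gamma\,|\omega(e_1)+\omega(e_2)+\omega(e_3)| .
\]
For each $\eta>0$, $F$ has a positive lower bound on those such triangles which have a side length outside $[1-\eta,1+\eta]$.
\end{lemma}

\begin{proof}
After a rigid motion the vertices are $Ru_1,Ru_2,Ru_3$, with $|u_j|=1$ and $u_1u_2u_3=1$. Put $H=u_1+u_2+u_3$. Then $|H|=s<3$ and $u_1u_2+u_2u_3+u_3u_1=\bar H$. Let
\[
t=3R^2\le\tfrac43,\qquad b=1-\tfrac15s^2,\qquad S=\frac{4|T|}{\sqrt3\,t},\qquad\text{so that}\qquad F(T)=\frac\mu2\big(1-St(2-bt)\big).
\]
For $e=R(u_2-u_1)$ we have $\hat e^2=-u_1u_2$, whence
\[
\omega(e)=4R(u_2-u_1)u_1^2u_2^2+3R^3(u_2-u_1)^3u_1u_2 .
\]
Let $U=\sum(u_2-u_1)u_1u_2$, with the sum taken cyclically. Up to sign, $U$ is the Vandermonde determinant, and expansion gives
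\[
\sum(u_2-u_1)u_1^2u_2^2=U\bar H,\qquad\sum(u_2-u_1)^3u_1u_2=U(H^2-4\bar H).
\]
Therefore $\sum\omega(e_j)=RU\big(4(1-t)\bar H+tH^2\big)$. If $s=0$, this vanishes and $F=\frac\mu2(1-t)^2$.

Suppose $s>0$, and put $z=H^2/\bar H$, so that $|z|=s$. We have $|U|=4|T|/R^2=3\sqrt3S$, and $U^2$ is the discriminant of $u^3-Hu^2+\bar Hu-1$. Thus
\begin{equation}\label{eq:S}
27S^2=27-18s^2-s^4+8s^2\re z .
\end{equation}
With $W=|4-t(4-z)|$ we have $\gamma|\sum\omega(e_j)|\le2\sqrt3\gamma SsW=\frac\mu{24}SsW$. So it suffices to prove
\begin{equation}\label{eq:key}
\frac1S>t(2-bt)+\frac{sW}{12}.
\end{equation}

\emph{Case 1: $s^2\le\frac54$.} Here $\frac34\le b\le1$. Put $\tau=1-bt$ and $Z=|z-\frac45s^2|/s$. Then $bW=|\tau(4-z)+z-\frac45s^2|$, so $b$ times the right side of \eqref{eq:key} is at most
\[
1-\tau^2+\frac s{12}\big(|\tau||4-z|+sZ\big)\le1+s^2\Big(\frac{|4-z|^2}{576}+\frac Z{12}\Big).
\]
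From $Z^2=1-\frac85\re z+\frac{16}{25}s^2$ and \eqref{eq:S} we get
\[
|4-z|^2=11b+5Z^2,\qquad b^2-S^2=\frac{s^2}{135}(25Z^2+28b-17).
\]
Since $b/S\ge1+(b^2-S^2)/(2b^2)$, it is enough that
\[
\frac{25Z^2+28b-17}{270b^2}>\frac{11b+5Z^2}{576}+\frac Z{12},
\]
that is,
\[
(800-75b^2)Z^2-720b^2Z+896b-544-165b^3>0 .
\]
As $800-75b^2\ge725$, completing the square bounds the left side from below by $896b-544-165b^3-179b^4$. This is concave for $b>0$, exceeds $1.7$ at $b=\frac34$, and equals $8$ at $b=1$.

\emph{Case 2: $s^2\ge\frac54$.} Let $B=B(s)=(1-\frac s3)^{-3/2}(1+s)^{-1/2}$. Then
\[
B'=\frac{2sB}{(3-s)(1+s)},\qquad B''=\frac{6(1+s^2)B}{(3-s)^2(1+s)^2}\ge\frac38(1+s^2)B,
\]
and $B(\frac{\sqrt5}2)=1.3829\ldots$, $B(\frac54)=1.49635\ldots$, $B'(\frac54)=0.95006\ldots$. Thus $B''\ge1.16$ throughout this case, and $B''\ge1.4$ for $s\ge\frac54$. With $x=s-\frac54\ge-0.132$, Taylor's formula gives
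\begin{equation}\label{eq:B}
B\ge Q:=1.494+0.95x+0.7x^2 .
\end{equation}
For $x<0$ we have used here that $(0.7-0.58)x^2<0.0021$.

Put $y=s-\re z\ge0$. By \eqref{eq:S}, $S^2=B^{-2}-\frac8{27}s^2y$. Convexity and $sB^3\ge2.95$ give
\[
\frac1S\ge B+\frac4{27}s^2B^3y\ge B+0.43\,sy .
\]
Let $W_0=4-t(4-s)>0$ and $W_1=\max(W_0,0.35)$. Then
\[
W^2=W_0^2+8t(t-1)y\le W_1^2+\tfrac{32}9y,\qquad\text{so}\qquad W\le W_1+5.1\,y .
\]
As $5.1/12<0.43$, it remains to show that $Q>t(2-bt)+sW_1/12$.

If $W_1=0.35$, we use $b\le\frac34$ to get $t(2-bt)\le\frac89+\frac{16}{45}s^2$. The required difference is then at least $0.013-0.032|x|>0$.

If $W_1=W_0$, put $\Phi(t)=t(2-bt)+sW_0/12$. Then
\[
\Phi(\tfrac43)=\frac{71}{48}+\frac{19}{18}x+\frac7{15}x^2,\qquad -\Phi'(\tfrac43)=\frac{40+20s-37s^2}{60}\le0.12-1.2x .
\]
For $x\ge0.1$, the affine function $\Phi'$ is nonnegative at $0$ and at $\frac43$, so $\Phi(t)\le\Phi(\frac43)$. The quadratic $Q-\Phi(\frac43)$ in $x$ has minimum greater than $0.002$. For $x\le0.1$ we have $4b\ge2.5$, so $\Phi(t)\le\Phi(\frac43)+(0.12-1.2x)^2/2.5$, and
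\[
Q-\Phi(t)\ge0.009-0.01|x|-0.343x^2>0,
\]
because $|x|\le0.132$. This proves \eqref{eq:key}.

Since \eqref{eq:key} is strict, $F$ vanishes only for the equilateral triangle of side one. It extends continuously to the compact set of all $(R,u_1,u_2,u_3)$ with $0\le R\le\frac23$, with value $\mu/2$ on degenerate triangles. This gives the last statement.
\end{proof}

\section{Wall vertices}

\begin{lemma}\label{lem:wall}
Let $v$ be a wall vertex whose three edges are near. In the notation of Lemma~\ref{lem:formulas}$(ii)$,
\begin{equation}\label{eq:wall}
F(v)\ge(\sigma+\gamma)\ell-\gamma\re\omega(q-p).
\end{equation}
\end{lemma}

\begin{proof}
Put $r=|q-p|$. Since $\ell\le r\le\frac43$ and $|\omega(q-p)|\le\frac{16}9$, the right side of \eqref{eq:wall} is less than $0.0084$.

First let $k^2\ge0.4$. If $v$ is small, the bracket in \eqref{eq:Fw2} is at least $0.894\,\ell y-0.426$ by the inequality of arithmetic and geometric means. If $v$ is large, both wall ends have $\beta>0$ by Lemma~\ref{lem:trunc}, so $|k|y\le\ell/2$ and $y^2\le\frac34\ell^2$. The bracket in \eqref{eq:Fw1} is then at least its value at $k^2=0.4$, which is at least $0.38\,\ell y-\frac5{18}$. In both cases, minimizing over $\ell y$ gives $F(v)>0.009$.

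Now let $k^2\le0.4$, and put
\[
x=\ell\sqrt{1+3k^2}\ge r,\qquad\nu=2k^2-3k^4\in[0,\tfrac13],\qquad J(x)=\frac{x\,(10-3x^2)_+^{3/2}}{324}.
\]
Minimizing \eqref{eq:Fw1} over $y\ge0$ gives
\[
F(v)\ge\frac\mu2-\frac{J(x)}{\sqrt{1+\nu}}\ge\frac\mu2-J(x)+0.4\,\nu J(x).
\]
If $J(x)\le0.0517$, then $F(v)>0.0084$. So assume $J(x)>0.0517$. The function $J$ is unimodal, with its maximum at $\sqrt{5/6}$, and $J(0.6),J(1.2)<0.051$. Hence $0.6<x<1.2$.

We have $\re\omega(q-p)=\ell(4-3r^2)(1-\delta)$, where
\[
0\le\delta=\frac{4k^2(3-k^2)}{(1+k^2)^2}\le8\nu .
\]
The last inequality holds because $(2-3k^2)(1+k^2)^2$ is concave in $k^2$ and exceeds $\frac32$ at $k^2=0$ and $k^2=0.4$. Since $\sigma+3\gamma(x^2-1)>0$ for $x\ge0.6$, the right side of \eqref{eq:wall} is
\[
\ell\big(\sigma+3\gamma(r^2-1)\big)+\gamma\delta\,\ell(4-3r^2)\le x\big(\sigma+3\gamma(x^2-1)\big)+\tfrac{128}9\gamma\nu .
\]
Now $\frac{128}9\gamma<0.0206<0.4J(x)$. It therefore remains to show that
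\[
\phi(x)=\frac\mu2-J(x)-\sigma x-3\gamma(x^3-x)\ge0\quad\text{on }[0.6,1.2].
\]
On this interval $x(5-2x^2)\ge2.54$, so
\[
\phi''(x)=\frac{x(5-2x^2)}{6\sqrt{10-3x^2}}-18\gamma x\ge0.1 .
\]
At $x_0=0.971$ we have $J(x_0)=0.0575555\ldots$ and $J'(x_0)=-0.010861\ldots$, which give $\phi(x_0)>3\cdot10^{-7}$ and $|\phi'(x_0)|<2\cdot10^{-5}$. Hence $\phi\ge\phi(x_0)-\phi'(x_0)^2/0.2>0$.
\end{proof}

\section{Large vertices}

Lemma~\ref{lem:trunc} reduces the estimates at large vertices to inequalities in one variable. Put $g=\frac{45\sqrt3}{16}-\frac{3\pi}2=0.15900\ldots$. By Lemma~\ref{lem:decomp}, at every vertex,
\begin{equation}\label{eq:split}
243F(v)=\Big(3g+\frac{3\pi}2\Big)+\sum wK\ \ge\ \sum w\,(K+3\beta+g),
\end{equation}
and $3g+\frac{3\pi}2>5.18$.

\begin{lemma}\label{lem:one}
For $0\le\beta\le\pi/2$:

$(i)$ $\Delta(\beta):=h(\beta)+3\beta+g-\big|\frac58\cos3\beta-\frac12\cos5\beta\big|>0$;

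$(ii)$ $h(\beta)\ge-2.36$ and $h(\beta)-1.42\cos\beta\ge-3.37$.
\end{lemma}

\begin{proof}
$(i)$ The function $\Delta$ is the minimum of two smooth functions whose second derivatives are at most $79$. Such a function is positive on an interval of length $l$ if its endpoint values are at least $a^2$ and $c^2$, where $a,c>0$ and $a+c>l\sqrt{79/2}$. This follows from the error bound for linear interpolation and the inequality $a^2(1-u)+c^2u\ge(a+c)^2u(1-u)$. It thus suffices that $a+c$ exceed $0.11$ times the length of the interval in degrees. Consecutive columns of the following table satisfy this condition.
\[
\setlength{\arraycolsep}{4pt}
\begin{array}{c|ccccccccccccc}
\beta\text{ in degrees}&0&5&15&25&30&34&37&40&45&50&55&65&90\\ \hline
\sqrt{\Delta(\beta)}\ge&.18&.51&.65&.49&.32&.19&.16&.27&.37&.25&.53&1.4&3.7
\end{array}
\]

$(ii)$ We have $h'=-4\sin^2\beta\,(1+8\cos2\beta)$. So the minimum of $h$ occurs at $\cos2\beta=-\frac18$, and equals $-2.3528\ldots$. This also gives the second inequality for $\beta\ge\frac\pi4$. On $[\frac\pi6,\frac\pi4]$ the function $h-1.42\cos\beta$ is decreasing, and on $[0,\frac\pi6]$ we have $h\ge h(\frac\pi6)>-1.2$.
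\end{proof}

For a small $\eta>0$, call a vertex \emph{regular} if it is a small inner vertex and the sides of its triangle have lengths in $[1-\eta,1+\eta]$. We then call the triangle regular too.

\begin{lemma}\label{lem:count}
Fix $\Omega$, $R_*$ and $\eta$. There are $c,C>0$ such that, for $L\ge1$ and every generic $\alpha$ with $\dist(\cdot,\alpha)\le R_*$ on $L\Omega$,
\[
\E(\alpha)\ge c\card\{v: v\text{ is not regular}\}-CL .
\]
\end{lemma}

\begin{proof}
All values of $\Gamma$ are bounded, so edges ending at corners cause a total error $O(1)$. By Lemmas~\ref{lem:trunc} and~\ref{lem:one}$(i)$, the quantity $K+3\beta+g$ is at least $\min\Delta>0$ for a near end at a large vertex, and its sum over the two ends of a remote edge is at least $2g$. By \eqref{eq:split}, the sum of $F$ over the large vertices is at least a positive multiple of their number, minus $O(1)$. Small inner vertices are covered by Lemma~\ref{lem:triangle}. Finally, by \eqref{eq:Fw2}, every wall vertex satisfies
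\begin{equation}\label{eq:crude}
F(v)\ge\mu/2-C\ell_v,
\end{equation}
where $\ell_v$ is its value of $\ell$. The numbers $\ell_v$ telescope along each side, so $\sum\ell_v=L|\partial\Omega|+O(1)$. Applying \eqref{eq:crude} to the small wall vertices completes the proof.
\end{proof}

\section{A lower bound for the excess}

We now add up the local inequalities. Different sides of $\Omega$ need different phases of $\omega$, so we multiply $\omega$ by a slowly varying function. Let $\xi$ be the counterclockwise unit tangent of $\partial\Omega$. For a complex function $\zeta$ of $z=x+iy$, put $\DD\zeta=-i\zeta_x-\zeta_y$. Green's formula then reads $\oint_{\partial T}\zeta\,d\bar z=\int_T\DD\zeta$. For $p\in\alpha$, let $\theta_p$ be the argument of $q-p$, where $q$ is any point of $\alpha\setminus\{p\}$ nearest to $p$.

\begin{prop}\label{prop:lower}
Let $\zeta$ be smooth on the convex polygon $\Omega$, with $|\zeta|\le1$ and with $\DD\zeta$ equal to a real constant $d$. Along a sequence $L\to\infty$, let $\alpha_L\subset L\Omega$ be finite sets with $\E(\alpha_L)/L$ bounded above. Then
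\[
\frac{\E(\alpha_L)}L\ge(\sigma+\gamma)|\partial\Omega|-\gamma\int_{\partial\Omega}|\zeta-\bar\xi^5|\,ds-\frac{\sqrt3\,\gamma d}{2L^2}\sum_{p\in\alpha_L}\cos6\theta_p-o(1).
\]
\end{prop}

\begin{proof}
\emph{Step 1: filling holes.} If a point $x\in L\Omega$ is at distance at least $R$ from a set, then adding $x$ lowers the squared distance by at least $R^2/2$ on the part of $L\Omega$ within $R/4$ of $x$. By convexity, this part has area at least $c_\Omega R^2$. Fix $R$ so large that such an addition lowers $\E$ by at least $1$, and add such points to $\alpha_L$ as long as possible. Then move the points by at most $1/L$, changing $\E$ by at most $1$, to obtain a generic set $\alpha$.

Lemma~\ref{lem:count} applies to $\alpha$ with $R_*=R+1$. It shows that only $O(L)$ points were added, and that for each $\eta$ only $O_\eta(L)$ vertices are not regular. In particular there are $O(L)$ large vertices and wall vertices. Since $\E(\alpha_L)\ge\E(\alpha)-1$, it suffices to bound $\E(\alpha)$.

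\emph{Step 2: the correction.} Fix $\delta>0$. For each side of $\Omega$, let $x$ be the coordinate along it and $y$ the distance from its line. Choose a smooth function $\chi(x)\in[0,1]$, compactly supported in the open side and equal to $1$ except within $\delta$ of its endpoints. Let $\varphi$ be smooth and nonincreasing, with $\varphi(0)=1$ and $\varphi=0$ on $[1,\infty)$. Define
\[
\tilde\zeta=\zeta+\sum_{\text{sides}}\chi(x)\varphi(y/\epsilon)(\bar\xi^5-\zeta),\qquad Y=\sum_{\text{sides}}\chi(x)\varphi(y/\epsilon)\,\bar\xi .
\]
For small $\epsilon$ the cut-offs have disjoint supports in $\Omega$, so $|\tilde\zeta|\le1$ and $|Y|\le1$. As $|\DD y|=1$ and $\int_0^\infty|\varphi'|=1$, we can fix $\epsilon$ so small that also
\begin{equation}\label{eq:layer}
\int_\Omega|\DD\tilde\zeta-d|\le\int_{\partial\Omega}|\zeta-\bar\xi^5|\,ds+\delta .
\end{equation}
Below, the constants in $O(\cdot)$ may depend on these choices, but $C$ does not.

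For an inner edge $E$ with generators $p,q$, let $\zeta_E$ and $Y_E$ be the values of $\tilde\zeta$ and $Y$ at $(p+q)/(2L)$. If $v$ is an endpoint of $E$, they differ by $O(1/L)$ from the values at $v/L$. Let $\sum_v'$ denote a sum over the near inner ends at $v$, and put
\[
D(v)=F(v)-\gamma\re{\sum}'_v\,\zeta_E\,\omega(e).
\]
Since $\omega$ is odd, the corrections cancel in pairs, and $\E(\alpha)=\sum_vD(v)+O(1)$.

Consider the graph formed by the vertices and the remote edges between them. Let $\W$ be the union of those components which contain a wall vertex and at least one other vertex. All vertices of $\W$ are large.

\emph{Step 3: the vertices of $\W$.} We claim that
\begin{equation}\label{eq:cluster}
\sum_{v\in\W}243\Big(D(v)-(\sigma+\gamma){\sum}'_v|e|\Big)\ge-O(1).
\end{equation}
Use the equality in \eqref{eq:split}, in which each vertex contributes more than $5.18$. Since $324(\sigma+\gamma)<1.42$, formula \eqref{eq:omega} and Lemmas~\ref{lem:trunc} and~\ref{lem:one}$(ii)$ show that a near inner end contributes at least
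\[
h(\beta_1)-\tfrac58-1.42\cos\beta_1\ge-4 .
\]
A near wall end contributes at least $-1.18$, and the two ends of a remote edge together contribute at least $0$. Edges ending at corners may be treated as near, with a total error $O(1)$.

If all its edges were near, an inner vertex would thus count $-6.82$ and a wall vertex $-1.18$. Each remote inner edge improves the total by $8$, and each remote wall edge by $2.36$. In each component choose a spanning tree rooted at a wall vertex, and credit each edge of the tree to its endpoint farther from the root. An inner vertex is necessarily credited with an inner edge. Now the root counts $-1.18$ and every other vertex counts at least $1.18$. This proves \eqref{eq:cluster}.

Next, sum $\re(Y_Ee)$ over all inner ends at vertices of $\W$. The remote ends cancel in pairs. On the other hand, the three ends at an inner vertex give $O(1/L)$, because their vectors sum to zero, and a wall vertex gives $-\chi(v/L)\ell_v+O(1/L)$. Since $\card\W=O(L)$, it follows that
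\[
\sum_{v\in\W}{\sum}'_v|e|\ge\sum_{\text{wall }v\in\W}\chi(v/L)\,\ell_v-O(1).
\]
With \eqref{eq:cluster}, this gives $\sum_{v\in\W}D(v)\ge(\sigma+\gamma)\sum_{\text{wall }v\in\W}\chi(v/L)\ell_v-O(1)$.

\emph{Step 4: the other wall vertices.} Let $v\notin\W$ be a wall vertex with $\chi(v/L)=1$. For large $L$ it is not adjacent to a corner, so its three edges are near. Its inner end has $e=p-q$ and $\zeta_E=\bar\xi^5+O(1/L)$. As $\bar\xi^5\omega(e)=\omega(\bar\xi e)$, Lemma~\ref{lem:wall} gives
\[
D(v)\ge(\sigma+\gamma)\ell_v-O(1/L).
\]
If $\chi(v/L)<1$, we use $D(v)\ge-C\ell_v$, which follows from \eqref{eq:crude} and $\frac{16}9\gamma<\frac\mu2$. By telescoping, the sum of $\ell_v$ over all wall vertices with $\chi(v/L)<1$ is at most $C\delta L+O(1)$. Hence the vertices of Steps 3 and 4 contribute at least
\begin{equation}\label{eq:boundary}
(\sigma+\gamma)|\partial\Omega|L-C\delta L-O(1).
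\end{equation}

\emph{Step 5: the large inner vertices outside $\W$.} Every remote edge at such a vertex leads to another vertex of the same kind. By \eqref{eq:five}, subtracting $\frac12\re(\zeta_E\hat e^5)\cos5\beta$ at each of its three ends changes $243D(v)$ by $O(1/L)$. After this subtraction, use the last expression in \eqref{eq:split}. By \eqref{eq:omega} and Lemma~\ref{lem:trunc}, a near end contributes
\[
K+3\beta+g+\re(\zeta_E\hat e^5)\big(\tfrac58\cos3\beta_1-\tfrac12\cos5\beta\big)\ge\Delta(\beta_1)+\big(3-\tfrac52\big)(\beta-\beta_1)>0 .
\]
The two ends of a remote edge have opposite values of $\hat e^5$, and together contribute at least
\[
3(\beta+\beta')+2g-\tfrac12\big|\cos5\beta-\cos(-5\beta')\big|>0 .
\]
So the sum of $D$ over these $O(L)$ vertices is at least $-O(1)$.

\emph{Step 6: the small inner vertices.} By Lemma~\ref{lem:triangle} and $|\tilde\zeta|\le1$,
\[
D(v)\ge-\gamma\re{\sum}'_v\big(\zeta_E-\tilde\zeta(v/L)\big)\omega(e).
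\]
The right side is $O(1/L)$, so the vertices which are not regular contribute at least $-O_\eta(1)$. For a regular triangle $T$, let $\psi_T$ be the value of $\hat e^6$ on one of its sides. Then $\omega(e)=\psi_T\bar e+O(\eta)$ on all three sides. The midpoint rule and Green's formula give
\[
D(v)\ge-\frac{\gamma|T|}L\Big(\re\big(\psi_T\,(\DD\tilde\zeta)(v/L)\big)+O(\eta)+O(1/L)\Big).
\]
Delaunay triangles have disjoint interiors and lie in $L\Omega$. So the regular vertices contribute at least
\begin{equation}\label{eq:bulk}
-\gamma L\int_\Omega|\DD\tilde\zeta-d|-\frac{\sqrt3\,\gamma d}{4L}\sum_{T\text{ regular}}\re\psi_T-O(\eta L)-O(1).
\end{equation}

All but $O_\eta(L)$ points $p\in\alpha$ are surrounded by six regular triangles whose vertices all come from $\alpha_L$. A point which is within $1+O(\eta)$ of such a $p$, is different from $p$, and lies outside the six open circumdiscs, is within $O(\eta)$ of one of the six neighbours of $p$. This applies to the perturbed position of the point used to define $\theta_p$. Hence, for large $L$, $\exp(6i\theta_p)=\psi_T+O(\eta)$ for each of the six triangles. Every point belongs to at most six regular triangles, and there are $O(L^2)$ such triangles. Counting incidences, we get
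\[
\sum_{T\text{ regular}}\re\psi_T=2\sum_{p\in\alpha_L}\cos6\theta_p+O(\eta L^2)+O_\eta(L).
\]
Insert this and \eqref{eq:layer} in \eqref{eq:bulk}, add \eqref{eq:boundary}, and divide by $L$. Letting $L\to\infty$, then $\eta\to0$, and finally $\delta\to0$, we obtain the proposition.
\end{proof}

\section{Optimal sets of $n$-means for large $n$}

We apply Proposition~\ref{prop:lower} to optimal sets of $n$-means, dilated by the factor $L$ with $AL^2=\sqrt3n/2$. By Note~\ref{note:scale},
\begin{equation}\label{eq:convert}
n^{3/2}\Big(V_n(\Omega)-\frac{5\sqrt3A}{54n}\Big)=\Big(\frac2{\sqrt3}\Big)^{3/2}\sqrt A\ \frac{\E(\alpha_L)}L,\qquad\Big(\frac2{\sqrt3}\Big)^{3/2}=1.2408\ldots.
\end{equation}
To bound the lower limit of this quantity, we need only consider subsequences on which it is bounded above.

\begin{theorem}\label{th:polygon}
For every convex polygon $\Omega$ of area $A$,
\[
\liminf_{n\to\infty}n^{3/2}\Big(V_n(\Omega)-\frac{5\sqrt3A}{54n}\Big)\ge\Big(\frac2{\sqrt3}\Big)^{3/2}\sigma\sqrt A\,|\partial\Omega|>0.00361\sqrt A\,|\partial\Omega| .
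\]
\end{theorem}

\begin{proof}
Take $\zeta=0$ in Proposition~\ref{prop:lower}, and use \eqref{eq:convert}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Write $n=N(N+1)/2+j$ with $0\le j\le N$. There is an absolute constant $C$ such that, for all sufficiently large $n$,
\[
\frac5{72n}+\frac{0.007128}{n^{3/2}}\le V_n\le\frac5{72n}+\frac{\kappa}{n^{3/2}}+\frac{C\log(2+j)}{n^2},
\]
where $\kappa=\frac{5\sqrt2}{48}-\frac{7\sqrt{42}}{324}<0.007298$.
\end{theorem}

\begin{proof}
For $\Omega=\tri$, the first bound in Theorem~\ref{th:polygon} equals $\sqrt6\,\sigma=0.00712801\ldots$. This gives the lower bound.

For the upper bound, we modify the configuration of \cite{DR} by adding a point to each of the last rows, a pattern suggested by the numerical results there. Put $a=\sqrt7/6$ and $L=N-1+2\sqrt3a$. The points of $L\tri$ at distance at least $a$ from its boundary form a triangle $T_0$ of side $N-1$. Subdivide $T_0$ into unit equilateral triangles, which have $N(N+1)/2$ vertices in all.

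Let $j'=\min(j,N-1)$, and choose a lattice subtriangle of side $j'$ with its base on the base of $T_0$. For $1\le m\le j'$, the $m$th row below its apex is a segment divided into $m$ unit parts. Divide it instead into $m+1$ equal parts. This adds $j'$ points. Join the apex to all three points of the first row, and join the $i$th point of row $m$ to the $i$th and $(i+1)$st points of row $m+1$. The $2m+3$ triangles between these two rows are within $O(1/m)$ of unit equilateral triangles. By Lemma~\ref{lem:triangle}, the smooth function $F$ has a local minimum $0$ at such a triangle, so they have $F=O(m^{-2})$. All but a bounded number of them are acute.

Divide the rest of $L\tri$ into three corner pieces and rectangles of height $a$, one on each boundary segment of the triangulation of $T_0$. By Euler's formula, the number of triangles and rectangles is twice the number of points, minus two. Assign $\mu/2$ to each of them, and on each piece measure the distance only to the points of the configuration at its vertices. An acute triangle contributes $F(T)$ to the resulting upper bound for $\E$. A rectangle of width $\ell$ contributes
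\[
\frac\mu2+\ell a\Big(\frac{a^2}3+\frac{\ell^2}{12}-\frac5{18}\Big)=\sigma_0\ell+O(|\ell-1|),
\]
and the sum of $|\ell-1|$ over the rectangles is at most $1$. If $j=N$, add one further point anywhere, which raises $\E$ by at most $\mu$. We obtain a set of $n$ points with
\[
\E\le3\sigma_0L+O(1)+\sum_{m=1}^{j'}O(1/m)=3\sigma_0L+O(\log(2+j)).
\]
Since $L=\sqrt{2n}+O(1)$ and $\kappa=\sqrt6\sigma_0$, Note~\ref{note:scale} gives the result.
\end{proof}

The mean of $\cos6\theta_p$ is $1$ for a lattice aligned with the sides of $\tri$, and $0$ when the directions are equidistributed. The small gap in Theorem~\ref{th:main} forces optimal sets to be close to the first case.

\begin{theorem}\label{th:align}
For all sufficiently large $n$, every optimal set $\alpha$ of $n$-means for $\tri$ satisfies
\[
\frac1n\sum_{p\in\alpha}\cos6\theta_p>0.928 .
\]
\end{theorem}

\begin{proof}
Let $\xi_1,\xi_2,\xi_3$ be the tangents of the sides. They are the cube roots of unity, so $\bar\xi_i^5=\xi_i$. Let $\lambda_i$ be the barycentric coordinate vanishing on the $i$th side, and put
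\[
\zeta=4(\xi_1\lambda_2\lambda_3+\xi_2\lambda_3\lambda_1+\xi_3\lambda_1\lambda_2).
\]
This is a combination of the $\xi_i$ with coefficients in $[0,1]$. Such combinations fill a regular hexagon inscribed in the unit circle, so $|\zeta|\le1$. From $\DD\lambda_i=-\frac2{\sqrt3}\bar\xi_i$ we get $\DD\zeta=8/\sqrt3$. Also
\[
\int_{\partial\tri}|\zeta-\bar\xi^5|\,ds=3\int_0^1\big(1-4u(1-u)\big)\,du=1 .
\]
Take any sequence of optimal sets, dilated by $L=\sqrt{2n}$. Theorem~\ref{th:main} and Proposition~\ref{prop:lower} give
\[
3\sigma_0+o(1)\ge\frac{\E(\alpha_L)}L\ge3\sigma+2\gamma\Big(1-\frac1n\sum_p\cos6\theta_p\Big)-o(1).
\]
Since $3(\sigma_0-\sigma)/(2\gamma)=0.0719\ldots<0.072$, the theorem follows.
\end{proof}

\begin{cor}\label{cor:square}
Let $T$ be an equilateral triangle. Let $\Omega$ be a square, or a regular polygon with sufficiently many sides, of the same area as $T$. Then $V_n(T)<V_n(\Omega)$ for all sufficiently large $n$.
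\end{cor}

\begin{proof}
Take the area to be $1$, and centre $\Omega$ at the origin. By Theorem~\ref{th:main} and scaling, the upper limit of \eqref{eq:convert} for $T$ is at most $4\kappa/\sqrt3<0.0169$.

For the square $[-\frac12,\frac12]^2$, take $\zeta=-i\sqrt2\,\bar z$. Then $|\zeta|\le1$ and $\DD\zeta=0$. The mean of $|\zeta-\bar\xi^5|^2$ on each side is $(1-2^{-1/2})^2+\frac16<0.503^2$. By Proposition~\ref{prop:lower} and the Cauchy--Schwarz inequality, the lower limit of \eqref{eq:convert} is at least $1.2408\cdot4(\sigma+0.497\gamma)>0.018$.

For a regular $m$-gon with circumradius $r$, take $\zeta=-i(\bar z/r)^5$. Again $|\zeta|\le1$ and $\DD\zeta=0$, and now $|\zeta-\bar\xi^5|=O(1/m)$ on the boundary. The lower limit of \eqref{eq:convert} is at least $1.2408\cdot2\sqrt\pi(\sigma+\gamma)-O(1/m)$, which exceeds $0.019$ for large $m$.
\end{proof}

The remaining gap in Theorem~\ref{th:main} arises in Lemma~\ref{lem:wall}, which is nearly an equality for a boundary row contracted by about $3\%$. We expect that such a contraction costs more in the interior than our correction detects.

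\begin{conj}
$\displaystyle\lim_{n\to\infty}n^{3/2}\Big(V_n-\frac5{72n}\Big)=\kappa$.
\end{conj}

\end{document}
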